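# On the Fastest Decay of a Boundary-Damped Timoshenko Beam with Separated Wave Speeds and Impedances of Bounded Variation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Leitner, Ecker and Schöberl proved a contraction theorem for variational port-Hamiltonian systems with bounded measurable coefficients and applied it to a Timoshenko beam with one boundary PD controller. We determine how fast this closed loop can decay when one wave speed stays uniformly below the other and both impedances have bounded variation. For continuous nondecreasing $\ell\ge1$, the classical solutions of some such beam decay at the rate $\ell(t)/t$ if and only if $\int_1^\infty dt/(t\ell(t))<\infty$. For $\alpha$-Hölder speeds with $0<\alpha\le1/2$, the best rate is $t^{-1/(1+2\alpha)}$. If the speeds are only required to differ almost everywhere, exponential stability is impossible, but every subexponential rate can be achieved.

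## 1. INTRODUCTION

Port-Hamiltonian models allow the stability of a controlled partial differential equation to be deduced from its power balance. Within the variational framework, Leitner et al. (2026) give conditions under which the closed loop generates a contraction semigroup. The coefficients need only be bounded and measurable. Their example is a Timoshenko beam whose only actuator is a boundary force. The cross-sectional rotation is then damped solely through its coupling to the deflection, and the power balance gives no decay rate.

For beams with regular coefficients and damping in one equation, exponential stability is known to require equal wave speeds, see Soufyane (1999), Soufyane and Wehbe (2003) and Ammar-Khodja et al. (2007). In real beams the shear wave is the slower one. For uniform beams with unequal speeds, polynomial rates were obtained by Alabau-Boussouira (2007) with distributed damping, and by Bassam et al. (2015) and Akil et al. (2019) with one boundary damper. The last two works are the closest to ours.

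For rough coefficients, Trostorff and Waurick (2022) and Kuettler and Waurick (2026) characterize exponential stability through the fundamental matrix. Earlier examples show how *slow* the decay can be. Castro and Zuazua (2002) use rough coefficients to trap waves, and Arora et al. (2024) realize rates slower than $t^{-1/2}$.

This paper asks how *fast* the decay can be. No uniform beam with unequal speeds decays faster than $t^{-1/2}$ in the closed loop considered here. We show that if its shear wave is the slower one, an arbitrarily small continuous change of its parameters achieves $t^{-1}(\log t)^{1+\epsilon}$. In contrast, no beam with separated speeds and impedances of bounded variation achieves $t^{-1}\log t$.

The lower bound rests on a sum rule: the decay rates of the rotational modes are summable. The construction uses a spatial modulation to couple waves of different speeds. For a single frequency, this idea is known in optics as quasi-phase matching (Armstrong et al., 1962). Here every mode has to be coupled at once, which leads to the coefficient problem of harmonic analysis.

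Section 2 collects the results we quote. Section 3 describes the closed loop and states a resolvent estimate, which is proved in the Appendix. Section 4 contains the main theorem. Section 5 shows by an example that the separation of the speeds is needed.

## 2. THEORETICAL BACKGROUND

### 2.1 Notation

The spatial coordinate is $\xi\in[0,L]$, and a prime denotes differentiation. State spaces are complex. The letters $c,C$ denote positive constants that are independent of time, frequency and mode number. For an invertible generator $\mathcal A$, we measure the decay of classical solutions by
$$m(t)=\|e^{t\mathcal A}\mathcal A^{-1}\|.$$
The corresponding rate for the energy is $m(t)^2$.

### 2.2 Functional Analytic Preliminaries

**Theorem 1** (Batty and Duyckaerts, 2008; Rozendaal et al., 2019, Theorem 3.2). Let $\mathcal A$ generate a contraction semigroup on a Hilbert space. Suppose that $\mathcal A$ has no spectrum on $i\mathbb R$ and that $\|(i\omega-\mathcal A)^{-1}\|\le G(|\omega|)$, where $G$ is continuous, increasing and unbounded.

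(a) For some $c>0$, $m(t)=O(1/G_{\log}^{-1}(ct))$, where $G_{\log}(\omega)=G(\omega)[\log(1+G(\omega))+\log(1+\omega)]$.

(b) If $G(r\omega)\ge cr^aG(\omega)$ for some $a,c>0$ and all $r,\omega\ge1$, then $m(t)=O(1/G^{-1}(t))$.

**Theorem 2** (Kato, 1976, Chapter VII, Theorems 3.9 and 4.8, Remark 4.22). Let $\mathfrak a_0$ be a closed nonnegative form whose domain is dense and compactly embedded in a Hilbert space. Let $\mathfrak a_1,\mathfrak a_2$ be symmetric forms with relative bound zero. Then the operators associated with $\mathfrak a_0+\zeta\mathfrak a_1+\zeta^2\mathfrak a_2$ have eigenvalues and an orthonormal basis of eigenvectors that depend analytically on $\zeta\in\mathbb R$.

### 2.3 Harmonic Analysis Preliminaries

The following result extends the theorem of de Leeuw et al. (1977) on Fourier coefficients.

**Theorem 3** (Nazarov, 1998). Let $(f_n)$ be a real orthonormal system on a probability space with $\inf_n\|f_n\|_{L^1}>0$. For every square summable sequence $(a_n)$ there is a real bounded function $p$ with $|\int pf_n|\ge|a_n|$ for all $n$.

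We apply it to the system $\sqrt2\cos((2n-1)y)$ on $[0,\pi/2]$, for which $p$ can be taken continuous. To see this, choose a positive convex null sequence $(\vartheta_k)_{k\ge0}$ such that $a_n/\vartheta_{2n-1}$ is still square summable, and apply Theorem 3 to this larger sequence. Extend the resulting function evenly and $\pi$-antiperiodically. Then convolve it with the integrable function whose Fourier coefficients are $\vartheta_{|k|}$ (Katznelson, 2004, Theorem I.4.1).

We also use the Rudin–Shapiro signs $r_n=\pm1$ (Rudin, 1959), which satisfy
$$\sup_y\Big|\sum_{n\le N}r_ne^{iny}\Big|\le C\sqrt N. \tag{1}$$

## 3. SYSTEM REPRESENTATION

A *beam* is given by measurable parameters $\rho$, $J$, $\kappa=kG$ and $\beta=EI$ that are bounded above and below by positive constants. Let $w$ be the deflection and $\psi$ the rotation. With the shear force $Q=\kappa(w'-\psi)$ and the bending moment $M=\beta\psi'$, the closed loop reads
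$$
\begin{gathered}
\rho\ddot w=Q',\qquad J\ddot\psi=M'+Q,\\
Q(0)=k_pw(0)+k_d\dot w(0),\qquad \psi(0)=Q(L)=M(L)=0 .
\end{gathered} \tag{2}
$$
The gains $k_p,k_d>0$ are arbitrary and fixed. The example of Leitner et al. (2026) has $k_p=k_d=1$.

Put $v=\dot w$, $\Omega=\dot\psi$, $y_1=(v,Q)$, $y_2=(\Omega,M)$ and $z=w(0)$. The variational state corresponds bijectively to $x=(y_1,y_2,z)\in(L^2)^4\times\mathbb C$, and twice its energy is
$$\|x\|^2=\int_0^L\Big(\rho|v|^2+\frac{|Q|^2}{\kappa}+J|\Omega|^2+\frac{|M|^2}{\beta}\Big)d\xi+k_p|z|^2 .$$
In these variables,
$$\mathcal Ax=\big(Q'/\rho,\ \kappa(v'-\Omega),\ (M'+Q)/J,\ \beta\Omega',\ v(0)\big).$$
The domain consists of the states with $y_1,y_2\in W^{1,2}$, $Q(0)=k_pz+k_dv(0)$ and $\Omega(0)=Q(L)=M(L)=0$.

By the main theorem of Leitner et al. (2026) and its proof, $\mathcal A$ is invertible and generates a contraction semigroup. Its resolvent is compact, and
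$$\operatorname{Re}\langle\mathcal Ax,x\rangle=-k_d|v(0)|^2. \tag{3}$$

We introduce the inverse wave speeds, the impedances and the travel times
$$s_1=\sqrt{\rho/\kappa},\quad s_2=\sqrt{J/\beta},\quad Z_1=\sqrt{\rho\kappa},\quad Z_2=\sqrt{J\beta},$$
$$\tau_j(\xi)=\int_0^\xi s_j,\qquad T_j=\tau_j(L).$$
The differential equations in $\mathcal Ax=\lambda x$ become
$$y_1'=\lambda H_1y_1+B_1y_2,\qquad y_2'=\lambda H_2y_2+B_2y_1, \tag{4}$$
where
$$H_j=s_j\begin{bmatrix}0&1/Z_j\\ Z_j&0\end{bmatrix},\qquad B_1=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad B_2=\begin{bmatrix}0&0\\0&-1\end{bmatrix}.$$

The main theorem uses two assumptions.

- **(H1)** The impedances $Z_1$ and $Z_2$ have bounded variation.
- **(H2)** The speeds are separated: $\operatorname{ess\,inf}(s_1-s_2)>0$ or $\operatorname{ess\,inf}(s_2-s_1)>0$.

Neither assumption imposes any regularity on the speeds.

Let $0<\omega_1<\omega_2<\dots$ be the frequencies of the uncoupled rotation problem
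$$y_2'=i\omega H_2y_2,\qquad \Omega(0)=M(L)=0. \tag{5}$$
The min–max principle gives $cn\le\omega_n\le Cn$.

Under (H1), let $\nu$ be the finite measure $d\xi+|dZ_1|+|dZ_2|$. We measure the coupling at $\lambda$ by
$$E(\xi,\lambda)=\sum_{\theta=\pm\tau_1\pm\tau_2}\Big|\int_0^\xi e^{\lambda\theta}\Big|,\qquad \varepsilon(\lambda)^2=E(L,\lambda)^2+\int E(\xi,\lambda)^2\,d\nu(\xi),$$
where the sum runs over all four sign choices.

If the impedances are constant, then $\nu=d\xi$ and $\omega_n=(n-\frac12)\pi/T_2$. In this case we put
$$\gamma(\omega)=\int_0^L\sin\big(\omega(T_1-\tau_1)\big)\sin(\omega\tau_2)\,d\xi,\qquad \gamma_n=\gamma(\omega_n),\qquad\varepsilon_n=\varepsilon(i\omega_n).$$
These quantities do not depend on the values of $Z_1$ and $Z_2$.

**Theorem 4.** Fix $s_1$, $s_2$ and a constant $Z_1>0$. Suppose that $\gamma_n\ne0$ for all $n$ and that $\varepsilon_n^2=o(|\gamma_n|)$. Then, for all but countably many constants $Z_2>0$, the operator $\mathcal A$ has no spectrum on $i\mathbb R$, and
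$$\|(\pm i\omega-\mathcal A)^{-1}\|\le C\gamma_n^{-2}\quad\text{whenever }|\omega-\omega_n|\le\frac{\pi}{2T_2}.$$

The proof is given in the Appendix.

## 4. MAIN THEOREM

**Theorem 5.**

(i) Every beam satisfying (H1) and (H2) obeys
$$\int_1^\infty\frac{dt}{t^2\,m(t)}<\infty. \tag{6}$$
If in addition $s_1,s_2\in C^\alpha[0,L]$ with $0<\alpha\le\frac12$, then $m(t)\ge ct^{-1/(1+2\alpha)}$ for $t\ge1$.

(ii) Fix a uniform beam whose inverse speeds satisfy $\bar s_1>\bar s_2$, and a neighbourhood of its parameters in the supremum norm. Let $\ell:[1,\infty)\to[1,\infty)$ be continuous and nondecreasing, with
$$\int_1^\infty\frac{dt}{t\,\ell(t)}<\infty. \tag{7}$$
Then the neighbourhood contains a beam that has continuous parameters and constant impedances, satisfies (H2), and has $m(t)=O(\ell(t)/t)$. For each $0<\alpha\le\frac12$, it also contains a beam that has $C^\alpha$ parameters and constant impedances, satisfies (H2), and has $m(t)=O(t^{-1/(1+2\alpha)})$.

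By (6), condition (7) is necessary as well as sufficient for the rate $\ell(t)/t$ to occur under (H1) and (H2).

**Proof of (i).** Throughout, $|\operatorname{Re}\lambda|\le1$ and $\operatorname{Im}\lambda$ is large.

*Step 1: the uncoupled equations.* Let $\Phi_j(\xi,\lambda)$ be the fundamental matrix of $y'=\lambda H_jy$ with $\Phi_j(0,\lambda)=I$. Write $y=(v,Q)$ and omit the index $j$. For smooth $Z$, the function $e=Z|v|^2+|Q|^2/Z$ satisfies
$$|e'|\le(2s+|Z'|/Z)\,e .$$
This is the classical sideways energy estimate, cf. Cox and Zuazua (1995). By mollifying $Z$, we conclude under (H1) that $\Phi_j$ is uniformly bounded. Since $\det\Phi_j=1$, so is $\Phi_j^{-1}$.

In the sense of measures,
$$d\big(e^{\mp\lambda\tau}(Zv\pm Q)\big)=e^{\mp\lambda\tau}v\,dZ .$$
Hence every entry of $\Phi_j$ and $\Phi_j^{-1}$ has the form
$$b_+e^{\lambda\tau_j}+b_-e^{-\lambda\tau_j},\qquad |b_\pm|\le C,\quad |db_\pm|\le C\nu. \tag{8}$$

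Let $\chi_1(\lambda)$ be the second entry of $\Phi_1(L,\lambda)(1,k_d+k_p/\lambda)^{\mathrm T}$. For $\lambda=i\omega$, the quantity $\operatorname{Re}(Q\bar v)$ is constant along this solution and equals $k_d$. As $v(L)$ is bounded, $|\chi_1(i\omega)|\ge c$.

Let $(\Omega,M)$ be the second column of $\Phi_2$, and put $\chi_2(\lambda)=M(L)$. Then $\chi_2(i\omega_n)=0$, and
$$(\Omega\,\partial_\lambda M-M\,\partial_\lambda\Omega)'=J\Omega^2-M^2/\beta .$$
At $\lambda=i\omega_n$, the function $\Omega$ is imaginary and $M$ is real. Integration therefore gives
$$\Omega(L)\,\partial_\lambda\chi_2(i\omega_n)=-\int_0^L\big(J|\Omega|^2+|M|^2/\beta\big)d\xi,$$
so that $|\partial_\lambda\chi_2(i\omega_n)|\ge c$.

By Cauchy's estimates there is $r\in(0,1)$ such that, for large $n$,
$$|\chi_1(\lambda)|\ge c,\qquad|\chi_2(\lambda)|\ge c|\lambda-i\omega_n|\qquad\text{if }|\lambda-i\omega_n|\le r. \tag{9}$$
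In particular, $\omega_{n+1}-\omega_n>r$.

*Step 2: eigenvalues of the closed loop.* For $u\in\mathbb C^2$, solve (4) with
$$y_1(0)=u_1(1,k_d+k_p/\lambda),\qquad y_2(0)=u_2(0,1).$$
Write $(Q(L),M(L))^{\mathrm T}=\Delta(\lambda)u$. The matrix $\Delta$ is holomorphic, and each nonzero null vector yields an eigenvector of $\mathcal A$ with $z=v(0)/\lambda$.

The amplitudes $\eta_j=\Phi_j^{-1}y_j$ satisfy
$$\eta_j'=\Phi_j^{-1}B_j\Phi_{3-j}\,\eta_{3-j}.$$
Gronwall's lemma gives $c|u|\le|\eta|\le C|u|$, and hence $|\eta'|\le C|u|$. By (8), each entry of $\eta_j(L)-\eta_j(0)$ is a sum of integrals $\int_0^Le^{\lambda\theta}b$ with $\theta=\pm\tau_1\pm\tau_2$, $|b|\le C|u|$ and $|db|\le C|u|\nu$. Integrating by parts, we obtain
$$\Delta(\lambda)=\operatorname{diag}(\chi_1(\lambda),\chi_2(\lambda))+O(\varepsilon(\lambda)). \tag{10}$$

By (H2), each phase $\theta$ is monotone and bi-Lipschitz. Therefore
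$$\int_0^\xi e^{\lambda\theta}=\int_{\mathbb R}g(y)e^{\lambda y}dy=:\tilde g(\lambda),$$
where $g=1/|\theta'\circ\theta^{-1}|$ on $\theta([0,\xi])$ and $g=0$ elsewhere. The size and support of $g$ are bounded uniformly in $\xi$. The Riemann–Lebesgue lemma and dominated convergence show that $\varepsilon(\lambda)\to0$ as $\operatorname{Im}\lambda\to\infty$, uniformly in the strip.

By (9), (10) and Rouché's theorem, there is $n_0$ such that $\det\Delta$ has a zero $\lambda_n$ with $|\lambda_n-i\omega_n|<r/4$ for every $n\ge n_0$. For a null vector $u$, the first row of (10) gives $|u_1|\le C\varepsilon(\lambda_n)|u|$. The eigenvector has $v(0)=u_1$ and $\|x\|\ge c|u|$. Thus (3) yields
$$0\le\Gamma_n:=-\operatorname{Re}\lambda_n\le C\varepsilon(\lambda_n)^2. \tag{11}$$

*Step 3: the sum rule.* The discs of radius $r/4$ about the points $\lambda_n$ are disjoint and lie in the strip. Since $|\tilde g|^2$ is subharmonic, we have for $N\ge n_0$
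$$\sum_{n\ge N}|\tilde g(\lambda_n)|^2\le C\int_{-1}^1\int_{cN}^\infty|\tilde g(\sigma+i\omega)|^2\,d\omega\,d\sigma. \tag{12}$$
By Plancherel's theorem, the right-hand side is bounded uniformly in $\xi$. Taking $\xi=L$, integrating also with respect to $\nu$, and using (11), we find
$$\sum_{n\ge n_0}\Gamma_n<\infty. \tag{13}$$

In the Hölder case, $g_\sigma(y)=g(y)e^{\sigma y}$ satisfies
$$\|g_\sigma(\cdot+h)-g_\sigma\|_{L^2}^2\le C(h^{2\alpha}+h)\le Ch^{2\alpha},\qquad0<h\le1.$$
The average of $|e^{i\omega h}-1|^2$ over $0<h<2/R$ is at least one for $\omega\ge R$. With $R=cN$, Plancherel's theorem now bounds (12) by $CN^{-2\alpha}$. Hence
$$\sum_{n\ge N}\Gamma_n\le CN^{-2\alpha}. \tag{14}$$

*Step 4: decay in time.* Testing on eigenvectors gives $m(t)\ge ce^{-\Gamma_nt}/n$ for every $n\ge n_0$. Let $N(t)$ be the number of indices with $\Gamma_n>1/t$. Some $n\le n_0+N(t)$ has $\Gamma_n\le1/t$, so
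$$1/m(t)\le C(n_0+N(t)).$$
Since $\int_0^\infty N(t)t^{-2}dt=\sum_n\Gamma_n$, the sum rule (13) proves (6).

In the Hölder case, (14) provides $n\in[N,2N]$ with $\Gamma_n\le CN^{-1-2\alpha}$. The choice $N=n_0\lceil t^{1/(1+2\alpha)}\rceil$ gives the second claim. ∎

**Proof of (ii).** Put $T_j=\bar s_jL$ and $\omega_n=(n-\frac12)\pi/T_2$. For the uniform beam, direct integration gives $\varepsilon_n=O(1/n)$ and
$$\gamma_n=\frac{\bar s_1\sin(\omega_nT_2)-\bar s_2\sin(\omega_nT_1)}{(\bar s_1^2-\bar s_2^2)\,\omega_n}. \tag{15}$$
As $|\sin(\omega_nT_2)|=1$ and $\bar s_1>\bar s_2$, we have $|\gamma_n|\ge c/n$. After an arbitrarily small change of $Z_2$, Theorems 4 and 1(b) give $m(t)=O(t^{-1/2})$. This settles $\alpha=\frac12$.

*Step 1: from a function to a beam.* For a real continuous function $p$ on $[0,T_2]$, define
$$\hat p_n=\int_0^{T_2}p\cos(\omega_ny)\,dy,\qquad [p]_n=\Big|\int_0^{T_2}pe^{i\omega_ny}dy\Big|+\Big\|\int_0^{\,\cdot}pe^{i\omega_ny}dy\Big\|_{L^2(0,T_2)}.$$
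The functions $\cos(\omega_ny)$ are orthogonal, and
$$[\cos(\omega_k\,\cdot)]_n\le \frac{C}{1+|k-n|}. \tag{16}$$
Suppose that
$$n|\hat p_n|\to\infty\qquad\text{and}\qquad[p]_n^2=o(|\hat p_n|). \tag{17}$$

Let $Y=T_1+T_2$. On $[0,Y]$, put $P(y)=p(\max\{y-T_1,0\})$ and denote its mean by $\bar P$. For small $\delta>0$, the function
$$b=L/Y+\delta(P-\bar P)$$
is positive and has integral $L$. Let $\theta:[0,L]\to[0,Y]$ be the inverse of $y\mapsto\int_0^yb$. We define the inverse speeds by
$$s_1+s_2=\theta'=1/(b\circ\theta),\qquad s_1-s_2=\bar s_1-\bar s_2 .$$
They satisfy (H2), have total travel times $T_1$ and $T_2$, and tend uniformly to $\bar s_1,\bar s_2$ as $\delta\to0$. They are continuous, and of class $C^\alpha$ if $p$ is.

The phase $\tau_1-\tau_2$ is linear and nonconstant, so it contributes $O(1/n)$ to $\gamma_n$ and $\varepsilon_n$. For the phase $\tau_1+\tau_2=\theta$, we substitute $y=\theta(\xi)$. This gives
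$$2\gamma_n=\int_0^Yb(y)\cos\big(\omega_n(y-T_1)\big)dy+O(1/n)=\delta\hat p_n+O(1/n),$$
$$\varepsilon_n\le C\big([p]_n+1/n\big).$$
By (17), $|\gamma_n|\ge c|\hat p_n|$ for large $n$, and $\varepsilon_n^2=o(|\gamma_n|)$.

Each $\gamma_n$ is affine in $\delta$ and, by (15), nonzero at $\delta=0$. Excluding countably many values of $\delta$ therefore ensures that no $\gamma_n$ vanishes. We keep $Z_1$ and choose $Z_2$ near its original value according to Theorem 4. The resulting beam lies in the given neighbourhood, has no spectrum on $i\mathbb R$, and satisfies
$$\|(\pm i\omega-\mathcal A)^{-1}\|\le C|\hat p_n|^{-2}\quad\text{for }|\omega-\omega_n|\le\frac{\pi}{2T_2}\text{ and large }n. \tag{18}$$
It remains to choose $p$.

*Step 2: the Hölder case.* For $0<\alpha<\frac12$, take
$$p(y)=\sum_nr_nn^{-1/2-\alpha}\cos(\omega_ny).$$
By (1) and summation by parts, the block $2^j\le n<2^{j+1}$ is $O(2^{-j\alpha})$ in the supremum norm, and its derivative is $O(2^{j(1-\alpha)})$. Hence $p\in C^\alpha$. Moreover, $|\hat p_n|=\frac12T_2n^{-1/2-\alpha}$, while (16) gives $[p]_n=O(n^{-1/2-\alpha}\log n)$. Thus (17) holds. By (18), the resolvent is $O(|\omega|^{1+2\alpha})$, and Theorem 1(b) gives the claimed rate.

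*Step 3: the continuous case.* Replacing $\ell(t)$ by $\min\{\ell(t),\sqrt t\}$ preserves (7), so we may assume $\ell(t)\le\sqrt t$. The sequence $a_n=(n\ell(n))^{-1/2}$ is then square summable, and $na_n\to\infty$. After rescaling the interval, Section 2.3 provides a real continuous function $p^0$ with $|\hat p^0_n|\ge a_n$.

This function may violate the second condition in (17). However, Bessel's inequality gives $\sum_n[p^0]_n^2<\infty$, which allows a correction by an absolutely convergent series. Choose a positive summable sequence $(e_n)$ with $[p^0]_n^2=o(e_n)$, and put
$$d_n=\sum_k\frac{e_k}{(1+|k-n|)^2}.$$
The convolution of $(1+|k|)^{-2}$ with itself is $O((1+|k|)^{-2})$. Consequently,
$$d_n\ge e_n,\qquad\sum_nd_n<\infty,\qquad\sum_k\frac{d_k}{(1+|k-n|)^2}\le Cd_n. \tag{19}$$

Define
$$p=p^0+p^1,\qquad p^1(y)=\sum_n\operatorname{sgn}(\hat p^0_n)\,d_n\cos(\omega_ny).$$
Then $p$ is continuous, and $|\hat p_n|\ge a_n+\frac12T_2d_n$. To estimate $[p^1]_n$, we use (16), split the sum at $k=n/2$, and apply the Cauchy–Schwarz inequality and (19) to the upper part:
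$$[p^1]_n\le\frac Cn+C\Big(\sum_{k>n/2}d_k\Big)^{1/2}d_n^{1/2}.$$
It follows that $[p]_n^2=O(n^{-2})+o(d_n)=o(|\hat p_n|)$, which proves (17).

By (18), Theorem 1(b) applies with $G(\omega)=C(1+\omega)\,\ell(C(1+\omega))$ for a large constant $C$. If $C(1+\omega)=t/\ell(t)$, then $G(\omega)\le t$. Hence $G^{-1}(t)\ge t/(C\ell(t))-1$ for large $t$, and $m(t)=O(\ell(t)/t)$. ∎

## 5. EXAMPLE

Assumption (H2) requires the same wave to be the faster one along the whole beam. The following example shows that a positive lower bound on $|s_1-s_2|$ cannot replace it. We first record the obstruction that survives for all measurable parameters.

**Theorem 6.**

(i) If $s_1\ne s_2$ almost everywhere, then $\|e^{t\mathcal A}\|=1$ for all $t\ge0$. Assumption (H1) is not needed.

(ii) Let $\sigma(t)=o(t)$ as $t\to\infty$. There is a beam of length $\pi/2$ with constant impedances and $s_1/s_2\in\{3,\frac13\}$ almost everywhere such that $m(t)=O(e^{-\sigma(t)})$.

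**Proof of (i).** Let $\varphi_n$ be the solutions of (5), orthonormal in the energy inner product. For $y=\sum_{n\le N}u_n\varphi_n$, we have $\|y\|_{L^2}\le C|u|$ and $\|y'\|_{L^2}\le CN|u|$. Hence
$$|y(\xi)|^2\le C\|y\|_{L^2}\|y\|_{W^{1,2}}\le CN|u|^2.$$
Maximizing over $u$ gives
$$\sum_{n\le N}|\varphi_n(\xi)|^2\le CN. \tag{20}$$

The spectra $\{\pm s_1\}$ of $H_1$ and $\{\pm s_2\}$ of $H_2$ are disjoint almost everywhere. Thus the Sylvester equation $XH_2-H_1X=B_1$ has a measurable solution. Given $\delta>0$, set this solution to zero where it is very large, and approximate the result in $L^2$. We obtain a smooth $X$ with compact support in $(0,L)$ such that
$$D=XH_2-H_1X-B_1\quad\text{satisfies}\quad\|D\|_{L^2}\le\delta .$$
By (20), each range $N<n\le2N$ contains an index with $\|D\varphi_n\|_{L^2}\le C\delta$, where $C$ does not depend on $\delta$.

For such an index, take $y_1=X\varphi_n/(i\omega_n)$, $y_2=\varphi_n$ and $z=0$. This state lies in the domain of $\mathcal A$ and has norm at least one. Its residuals in (4) at $\lambda=i\omega_n$ are
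$$D\varphi_n+\frac{X'\varphi_n}{i\omega_n}\qquad\text{and}\qquad-\frac{B_2X\varphi_n}{i\omega_n}.$$
Therefore $\|(i\omega_n-\mathcal A)x\|\le C\delta+o(1)$ as $n\to\infty$. Since $\delta$ is arbitrary, $\mathcal A$ does not have a uniformly bounded resolvent on $i\mathbb R$. The contraction semigroup is thus not exponentially stable, so its norm equals one at all times. ∎

**Proof of (ii).** We may assume $\sigma\ge1$. Choose a continuous increasing unbounded function $G$ with $1\le G(\omega)\le2+\omega$ and $G(e^t)=o(t/\sigma(t))$.

Divide $(0,\pi/6)$ into consecutive intervals $I_j$ of lengths $l_j=\frac\pi{24}(\frac34)^{j-1}$, so that $\sum_{k>j}l_k=3l_j$. Choose increasing positive integers $N_j$ with
$$N_jl_j\ge3\Big(1+\sum_{k<j}N_k\Big),\qquad G(N_j-1)\ge l_j^{-2}. \tag{21}$$
Set $s_1+s_2=3$. On $I_j$, let $s_1-s_2$ alternate between $\frac32$ and $-\frac32$ on $2N_j$ equal pieces. On $(\pi/6,\pi/2)$, let $s_1-s_2=\frac32$.

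Then $T_1=\pi$, $T_2=\pi/2$ and $\omega_n=2n-1$. The function $h=\tau_1-\tau_2$ satisfies $0\le h\le0.1/N_j$ on $I_j$. Direct integration gives
$$2\gamma_n=\int_0^{\pi/6}\cos(\omega_nh)\,d\xi+\frac{\sin(\omega_n\pi/2)}{\omega_n}. \tag{22}$$

If $\omega_n<N_1$, this is at least $0.99\,\pi/6-\frac13>0$. If $N_j\le\omega_n<N_{j+1}$, there are three contributions.

- The intervals $I_k$ with $k>j$ contribute at least $0.99\cdot3l_j$.
- The interval $I_j$ contributes at least $-l_j$.
- The integral of $e^{i\omega_nh}$ over any part of a linear piece has modulus at most $4/(3\omega_n)$. By (21), the intervals with $k<j$ and the last term of (22) together contribute at least $-l_j$.

Thus $2\gamma_n\ge0.97\,l_j$. The same splitting gives $\varepsilon_n\le Cl_j$, because the linear phase $\tau_1+\tau_2$ contributes only $O(1/\omega_n)=O(l_j)$.

Theorem 4 therefore applies. For $Z_1=1$ and a suitable $Z_2$, it gives together with (21)
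$$\|(i\omega-\mathcal A)^{-1}\|\le CG(|\omega|).$$
Finally, $(CG)_{\log}(e^{\sigma(t)})=O(G(e^t)\sigma(t))=o(t)$. Theorem 1(a) yields $m(t)=O(e^{-\sigma(t)})$. ∎

## 6. CONCLUSIONS

For separated wave speeds and impedances of bounded variation, the integral condition (7) describes exactly which rates $\ell(t)/t$ the closed loop (2) can reach. No choice of the PD gains changes this limit. Rates faster than $t^{-1/2}$ require speeds that are not $\frac12$-Hölder continuous, so they depend on the low regularity that the variational framework admits.

The example shows that (H2) cannot be weakened to a lower bound on $|s_1-s_2|$. We have not determined whether (6) remains valid under (H2) alone.

## REFERENCES

Akil, M., Chitour, Y., Ghader, M., and Wehbe, A. (2019). Stability and controllability results for a Timoshenko system. arXiv:1901.03303.

Alabau-Boussouira, F. (2007). Asymptotic behavior for Timoshenko beams subject to a single nonlinear feedback control. *Nonlinear Differ. Equ. Appl.*, 14, 643–669.

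Ammar-Khodja, F., Kerbal, S., and Soufyane, A. (2007). Stabilization of the nonuniform Timoshenko beam. *J. Math. Anal. Appl.*, 327, 525–538.

Armstrong, J.A., Bloembergen, N., Ducuing, J., and Pershan, P.S. (1962). Interactions between light waves in a nonlinear dielectric. *Phys. Rev.*, 127, 1918–1939.

Arora, S., Schwenninger, F.L., Vukusic, I., and Waurick, M. (2024). A universal example for quantitative semi-uniform stability. arXiv:2410.02357.

Bassam, M., Mercier, D., Nicaise, S., and Wehbe, A. (2015). Polynomial stability of the Timoshenko system by one boundary damping. *J. Math. Anal. Appl.*, 425, 1177–1203.

Batty, C.J.K. and Duyckaerts, T. (2008). Non-uniform stability for bounded semi-groups on Banach spaces. *J. Evol. Equ.*, 8, 765–780.

Castro, C. and Zuazua, E. (2002). Concentration and lack of observability of waves in highly heterogeneous media. *Arch. Ration. Mech. Anal.*, 164, 39–72.

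Cox, S. and Zuazua, E. (1995). The rate at which energy decays in a string damped at one end. *Indiana Univ. Math. J.*, 44, 545–573.

de Leeuw, K., Kahane, J.-P., and Katznelson, Y. (1977). Sur les coefficients de Fourier des fonctions continues. *C. R. Acad. Sci. Paris*, 285, A1001–A1003.

Kato, T. (1976). *Perturbation Theory for Linear Operators*, 2nd edition. Springer.

Katznelson, Y. (2004). *An Introduction to Harmonic Analysis*, 3rd edition. Cambridge University Press.

Kuettler, H. and Waurick, M. (2026). Exponential stability of port-Hamiltonian systems with unstructured, measurable Hamiltonian densities. arXiv:2610.41326.

Leitner, M., Ecker, L., and Schöberl, M. (2026). On the stability analysis of infinite-dimensional port-Hamiltonian systems within the variational framework. arXiv:2610.39724.

Nazarov, F.L. (1998). The Bang solution of the coefficient problem. *St. Petersburg Math. J.*, 9, 407–419.

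Rozendaal, J., Seifert, D., and Stahn, R. (2019). Optimal rates of decay for operator semigroups on Hilbert spaces. *Adv. Math.*, 346, 359–388.

Rudin, W. (1959). Some theorems on Fourier coefficients. *Proc. Amer. Math. Soc.*, 10, 855–859.

Soufyane, A. (1999). Stabilisation de la poutre de Timoshenko. *C. R. Acad. Sci. Paris*, 328, 731–734.

Soufyane, A. and Wehbe, A. (2003). Uniform stabilization for the Timoshenko beam by a locally distributed damping. *Electron. J. Differential Equations*, 2003(29), 1–14.

Trostorff, S. and Waurick, M. (2022). Characterisation for exponential stability of port-Hamiltonian systems. arXiv:2201.10367.

## Appendix A. PROOF OF THEOREM 4

Since $\mathcal A$ is real and invertible, it suffices to consider $\omega>0$. Let $(i\omega-\mathcal A)x=f$, and choose $n$ with $|\omega-\omega_n|\le\pi/(2T_2)$. Put $\mu=Z_1/Z_2$ and
$$U_j=\begin{bmatrix}\cos\omega\tau_j&i\sin\omega\tau_j\\ i\sin\omega\tau_j&\cos\omega\tau_j\end{bmatrix},\qquad \eta_1=U_1^{-1}\begin{bmatrix}v\\Q/Z_1\end{bmatrix},\qquad \eta_2=U_2^{-1}\begin{bmatrix}\Omega\\M/Z_2\end{bmatrix}.$$
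With $W_j=U_j^{-1}B_jU_{3-j}$, the differential equations become
$$\eta_1'=W_1\eta_2+g_1,\qquad\eta_2'=\mu W_2\eta_1+g_2,$$
where $g=(g_1,g_2)$ is the transformed forcing. Write $\eta_2(0)=(0,u)$ and $\varrho=|\eta_1(0)|+\|g\|_{L^1}$.

*Step 1: an estimate for $u$.* Fix $\mu_0>0$. The constants in this step are uniform in $0<\mu\le\mu_0$.

For $\theta=\pm\tau_1\pm\tau_2$, integration by parts gives
$$\Big|\int_0^\xi e^{i\omega_n\theta}\big(e^{i(\omega-\omega_n)\theta}-1\big)\Big|\le C|\omega-\omega_n|\big(E(\xi,i\omega_n)+\varepsilon_n\big).$$
The entries of $W_1$ are linear combinations of the functions $e^{i\omega\theta}$. Likewise, $\gamma(\omega)$ is a linear combination of the numbers $e^{\pm i\omega T_1}\int_0^Le^{i\omega\theta}$. With $F(\xi)=\int_0^\xi W_1$, it follows that
$$|F(L)|+\|F\|_{L^2}\le C\varepsilon_n,\qquad|\gamma(\omega)-\gamma_n|\le C|\omega-\omega_n|\,\varepsilon_n. \tag{A.1}$$

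Gronwall's lemma gives $\|\eta\|_{L^\infty}\le C(|u|+\varrho)$. Another integration by parts yields
$$\eta_1(\xi)=F(\xi)\eta_2(\xi)-\mu\int_0^\xi FW_2\eta_1+O(\varrho). \tag{A.2}$$
Hence $|\eta_1(\xi)|\le C\varrho+C(|F(\xi)|+\varepsilon_n)|u|$. We insert this bound into the equation for $\eta_2$, and then into (A.2), to obtain
$$\eta_2(L)=\eta_2(0)+O(\varrho+\mu\varepsilon_n|u|),\qquad \eta_1(L)=F(L)\eta_2(0)+O(\varrho+\mu\varepsilon_n^2|u|).$$

The second entry of $U_2(L)\eta_2(0)$ is $u\cos(\omega T_2)$, and $|\cos(\omega T_2)|\ge c|\omega-\omega_n|$. The condition $M(L)=0$ therefore gives
$$|u|\,|\omega-\omega_n|\le C(\varrho+\mu\varepsilon_n|u|).$$
The second entry of $U_1(L)F(L)\eta_2(0)$ is $-u\gamma(\omega)$. The condition $Q(L)=0$ therefore gives
$$|u|\,|\gamma(\omega)|\le C(\varrho+\mu\varepsilon_n^2|u|).$$
Combining these two inequalities with (A.1), we find a constant $C_0$ such that
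$$|u|\,|\gamma_n|\le C_0(\varrho+\mu\varepsilon_n^2|u|).$$
Since $|\gamma_n|\le L$, we conclude that
$$\|\eta\|_{L^\infty}\le\frac{C\varrho}{|\gamma_n|}\qquad\text{whenever}\quad2C_0\mu\varepsilon_n^2\le|\gamma_n|. \tag{A.3}$$

*Step 2: no imaginary eigenvalues for small $\mu$.* Take $\mu_0=1$. The hypotheses imply $\sup_n\varepsilon_n^2/|\gamma_n|<\infty$. For small $\mu$, the condition in (A.3) thus holds for every $n$. If $f=0$, then (3) gives $v(0)=0$. It follows that $z=0$, $Q(0)=0$ and $\varrho=0$, so $x=0$.

*Step 3: no imaginary eigenvalues for all but countably many $Z_2$.* Consider the undamped beam with $w(0)=\psi(0)=0$ and a free end at $L$. By (3), $\mathcal A$ has an imaginary eigenvalue exactly when this beam has an eigenfunction with $Q(0)=0$. For an eigenfunction with frequency $\omega>0$, the relations $Q'=-\omega^2\rho w$ and $Q(L)=0$ give
$$Q(0)=\omega^2\int_0^L\rho w\,d\xi .$$

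Substitute $\psi=\zeta\phi$ with $\zeta=Z_2^{-1/2}$. The undamped beam is then described by the form
$$\int_0^L\big(\kappa|w'-\zeta\phi|^2+|\phi'|^2/s_2\big)d\xi$$
in the fixed space with squared norm $\int_0^L(\rho|w|^2+s_2|\phi|^2)d\xi$. Theorem 2 provides analytic eigenvalues $\Lambda_j(\zeta)$ and an analytic eigenbasis $(w_j(\zeta),\phi_j(\zeta))$.

An eigenfunction with $Q(0)=0$ exists exactly when one of the countably many analytic functions
$$\int_0^L\rho\,w_j(\zeta)\,d\xi,\qquad\Lambda_j(\zeta)-\Lambda_k(\zeta)\quad(j\ne k)$$
vanishes. By Step 2, none of them vanishes for small $\zeta>0$. Each therefore has at most countably many zeros. For every other value of $Z_2$, compactness of the resolvent shows that $\mathcal A$ has no spectrum on $i\mathbb R$.

*Step 4: the resolvent bound.* Fix such a value of $Z_2$ and take $\mu_0=\mu$. Since $\varepsilon_n^2=o(|\gamma_n|)$, the condition in (A.3) holds for large $n$. By (3), $k_d|v(0)|^2\le\|f\|\|x\|$. For $\omega\ge1$, the last component of the resolvent equation gives $|z|\le|v(0)|+C\|f\|$. Together with $Q(0)=k_pz+k_dv(0)$ and $\|g\|_{L^1}\le C\|f\|$, this yields
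$$\varrho+|z|\le C\big(\|f\|+\|f\|^{1/2}\|x\|^{1/2}\big).$$
From (A.3) we obtain
$$\|x\|\le C|\gamma_n|^{-1}\big(\|f\|+\|f\|^{1/2}\|x\|^{1/2}\big),$$
and hence $\|x\|\le C\gamma_n^{-2}\|f\|$. The remaining frequencies form a bounded set, on which the resolvent is bounded by continuity. ∎
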